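\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Aho}{\mathcal{A}_{\mathrm{HO}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Hot-SVD versus HOSVD: Worst-Case Error Ratios under the Best Transform and the Best Tube Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the truncated Hot-SVD of Wang and Yang, a tensor-tensor product version of HOSVD, with the ordinary truncated HOSVD at the same ranks. For third-order tensors and unitary transforms, the truncated t-SVD is known never to be worse than the truncated HOSVD. We show that, with the tube mode fixed, no transform restores this property at any higher order. For all $N\ge3$, $p\ge2$ and $\varepsilon>0$, we construct a real tensor of order $N+1$ with tubes of length $p$ on which the truncated and the sequentially truncated Hot-SVD have at least $N-\varepsilon$ times the squared error of HOSVD, for every invertible transform at once. For unitary transforms the factor $N$ is also an upper bound. If the tube mode may be chosen as well, the factor drops to $\gamma_d=\lfloor (d+1)^2/4\rfloor/d$, where $d=N+1$, and a mode and a unitary transform achieving it can be read off from the HOSVD. For $d\ge6$ we prove that no choice of mode and unitary transform guarantees a factor below $\gamma_d$ for the truncated Hot-SVD, or below $\gamma_d-1/d$ for the sequentially truncated one.
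\end{abstract}

\section{Introduction}

Low-rank tensor formats are a standard means of storing and denoising multi-way data \cite{KB}. Among the methods with error guarantees are the truncated higher-order singular value decomposition (tr-HOSVD) \cite{DDV} and its sequential variant (seq-tr-HOSVD) \cite{VVM}. Another family comes from the t-product \cite{KM} and the tensor-tensor product \cite{KKA}. There one mode is singled out as the tube mode, an invertible transform $L$ is applied along it, and the resulting slices are decomposed one by one.

A central argument for the tubal approach is a theorem of Kilmer, Horesh, Avron and Newman \cite{KHAN}: for a third-order tensor, the truncated t-SVD is at least as accurate as tr-HOSVD. Keegan and Newman \cite{KN} proved a version for projected transforms. The transform can be learned from the data \cite{NK}, and the transforms for which truncation is optimal were characterized by Mor \cite{Mor}.

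Wang and Yang \cite{WY} extended the approach to tensors of order $N+1$. For multiples of unitary transforms, they proved that their truncated Hot-SVD (tr-Hot-SVD) and its sequential variant (seq-tr-Hot-SVD) are within a factor $\sqrt N$ of the best tubal approximation; see \cite{HK} for general commutative $*$-algebras. At equal ranks, the Hot-SVD model contains the HOSVD model for every $L$, because each slice has its own factor matrices. Accordingly, both tubal algorithms beat both ordinary ones in every row of \cite[Table 2]{WY}. One may hope that this is a theorem, at least for a well-chosen transform.

Fahrbach and Ghadiri \cite{FG} showed that $\sqrt N$ is tight for tr-HOSVD and seq-tr-HOSVD of order $N\ge3$. If $\X$ is their tensor, every slice of $\X\otimes z$ is a multiple of $\X$. So the bound of \cite{WY} is tight against the \emph{optimal} approximation. This does not settle the comparison, since HOSVD fails on $\X\otimes z$ in exactly the same way. Nor does it show what can be gained by choosing another tube mode.

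In this paper we answer the two questions as follows. All factors refer to squared errors.

First, let the tube mode be fixed, with $N\ge3$ and tube length $p\ge2$. Then Hot-SVD can be worse than HOSVD by a factor arbitrarily close to $N$, for all invertible transforms simultaneously (Theorem~\ref{thm:fixed}). For unitary transforms this is the largest factor that \cite{WY} permits. The example is a space of tensors in which every nonzero member is a hard instance for HOSVD, while the space as a whole is an easy one.

Second, let the tube mode be free, and put $d=N+1$ and
\begin{equation}\label{eq:gamma}
\gamma_d=\max_{1\le k\le d}\frac{k(d+1-k)}{d}=\frac1d\left\lfloor\frac{(d+1)^2}{4}\right\rfloor .
\end{equation}
Some mode and some unitary transform always achieve the factor $\gamma_d$ against HOSVD (Theorem~\ref{thm:upper}). For $d\ge6$ and unitary transforms, this is the exact worst case for tr-Hot-SVD, and it is exact to within $1/d$ for seq-tr-Hot-SVD (Theorem~\ref{thm:lower}). For large $N$, free choice of the mode and the unitary transform thus halves the worst-case error ratio $\sqrt N$, and does no more.

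The paper proceeds as follows. Section~\ref{sec:pre} fixes the notation and the algorithms. Section~\ref{sec:gram} constructs tensors whose slices have known Gram matrices. Sections~\ref{sec:fixed} and~\ref{sec:free} treat a fixed and a free tube mode. Section~\ref{sec:cost} gives the cost of choosing the mode, Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Norms are Frobenius or Euclidean, and $[d]=\{1,\dots,d\}$. For a tensor $\X$ with mode-$m$ unfolding $X_{(m)}$, the mode-$m$ Gram matrix is
\[G_m(\X)=X_{(m)}X_{(m)}^H .\]
We write $(v)_m$ for a vector $v$ placed in mode $m$ of a tensor product, and $\X\times_{l\in J}P_l$ for the product with $P_l$ in every mode $l\in J$. All projectors are orthogonal, and $\Pi_V$ is the projector onto $V$.

\begin{definition}
Let $G\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. A projector of rank $r$ is \emph{leading} for $G$ if its range is spanned by eigenvectors belonging to $\lambda_1,\dots,\lambda_r$.
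\end{definition}

The range of a leading projector contains every eigenvector whose eigenvalue exceeds $\lambda_{r+1}$.

\begin{definition}[\cite{DDV,VVM}]
Given ranks $r_m$, tr-HOSVD and seq-tr-HOSVD return the product of $\X$ with a projector $P_m$ of rank $r_m$ in every mode $m$. In tr-HOSVD, $P_m$ is leading for $G_m(\X)$. In seq-tr-HOSVD, $P_m$ is leading for $G_m(\X\times_{l\in J}P_l)$, where $J$ is the set of modes processed before $m$.
\end{definition}

\begin{theorem}[{\cite[Property 10]{DDV}, \cite{VVM}}]
The output $\widehat\X$ of either algorithm satisfies $\|\X-\widehat\X\|^2\le\sum_m\sum_{i>r_m}\lambda_i(G_m(\X))$.
\end{theorem}

By the Eckart--Young theorem, it follows that for arbitrary projectors $Q_m$ of rank $r_m$,
\begin{equation}\label{eq:tail}
\|\X-\widehat\X\|^2\le\sum_m\|\X\times_m(I-Q_m)\|^2 .
\end{equation}

\begin{definition}
Let $\A\in\C^{I_1\times\cdots\times I_d}$, and fix a tube mode $n$ of length $p=I_n$. The \emph{slice} of $\A$ along $x\in\C^p$ is $\A(x)=\sum_j x_j\A_{i_n=j}$. It has order $N=d-1$, and its modes keep their labels.
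\end{definition}

We identify a transform with an invertible $p\times p$ matrix $L$. The frontal slices of the transformed tensor $L(\A)$ are the tensors $\A(x)$, where $x$ runs over the rows of $L$. Tubal products and the t-SVD act on these slices separately. Algorithms 1 and 2 of \cite{WY} therefore take the following form.

\begin{definition}[\cite{WY}]
Given $n$, $L$ and ranks $r_m$ for $m\ne n$, tr-Hot-SVD returns the tensor $\widehat\A$ such that $\widehat\A(x)$ is the tr-HOSVD of $\A(x)$ for every row $x$ of $L$. The algorithm seq-tr-Hot-SVD does the same with seq-tr-HOSVD.
\end{definition}

All our statements hold for every way of breaking ties and every processing order, even when these depend on the slice. Multiplying $L$ by a nonzero scalar does not change the output, so the hypothesis of \cite{WY} amounts to $L$ being unitary. In that case
\begin{equation}\label{eq:parseval}
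\|\X\|^2=\sum_{x\text{ a row of }L}\|\X(x)\|^2\qquad\text{for every }\X .
\end{equation}

\section{Gram Matrices of Slices}\label{sec:gram}

Call $\X$ and $\X'$ \emph{$m$-separated} if $X_{(m)}(X'_{(m)})^H=0$. The mode-$m$ Gram matrix of a sum of pairwise $m$-separated tensors is the sum of their Gram matrices. The \emph{support} of a tensor is the set of indices of its nonzero entries, and the \emph{distance} between two indices is the number of positions in which they differ.

\begin{proposition}\label{prop:rules}
The following hold.
\begin{enumerate}
\item[\rm(i)] $\|\X\times_mQ\|^2=\tr(QG_m(\X))$ for a projector $Q$, and $G_m(\A)=\sum_jG_m(\A(e_j))$ for $m\ne n$.
\item[\rm(ii)] Two tensors are $m$-separated if, for some $l\ne m$, their mode-$l$ fibers lie in orthogonal subspaces.
\item[\rm(iii)] If the supports of $\A$ and $\A'$ are at distance at least $3$, then $\A(x)$ and $\A'(x)$ are $m$-separated for every tube mode $n$, every $x$ and every $m\ne n$.
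\item[\rm(iv)] If $\X'=\X\times_{l\in J}P_l$ for projectors $P_l$, and $m\notin J$, then $G_m(\X)=G_m(\X')+G_m(\X-\X')$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is immediate. In (ii) the two unfoldings have orthogonal row spaces. In (iii) they have no nonzero column in a common position, because indices from the two supports still differ after positions $m$ and $n$ are deleted. In (iv), $X'_{(m)}$ is $X_{(m)}$ multiplied on the right by a projector.
\end{proof}

The next construction uses lines over a finite field. The use of such orthogonal arrays to make Gram matrices scalar is familiar from quantum information \cite{GZ}. Let $s$ be a prime and let $J\subseteq[s-1]$ be a set of at least two modes. With the basis $e_i$ of $\C^s$ indexed by $i\in\F_s$, put
\[
g^J_\lambda=s^{-1/2}\sum_{u\in\F_s}\ \bigotimes_{l\in J}(e_{u+l\lambda})_l,\qquad \lambda\in\F_s .
\]

\begin{proposition}\label{prop:lines}
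The tensors $g^J_\lambda$ are orthonormal. Moreover, for $m\in J$:
\begin{enumerate}
\item[\rm(i)] If $|J|\ge3$, then $G_m(\sum_\lambda c_\lambda g^J_\lambda)=\|c\|^2I/s$.
\item[\rm(ii)] If $|J|\ge3$ and $\lambda\ne\lambda'$, then $g^J_\lambda$ is $m$-separated from $(f)_m\otimes g^{J\setminus\{m\}}_{\lambda'}$ for every vector $f$.
\item[\rm(iii)] If $|J|\ge4$, $\mathcal G=\sum_\lambda g^J_\lambda$, and the tube mode is $n\in J\setminus\{m\}$, then $G_m(\mathcal G(x))=\|x\|^2I/s$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $l\ne l'$, the map $(u,\lambda)\mapsto(u+l\lambda,u+l'\lambda)$ is a bijection of $\F_s^2$. So the indices coming from different pairs $(u,\lambda)$ agree in at most one position. This gives orthonormality and (ii), and it shows that the Gram matrices in (i) and (iii) are diagonal. In (i), each index in mode $m$ occurs once for each $\lambda$. In (iii), each pair of indices in modes $m,n$ occurs exactly once.
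\end{proof}

We also need tensors whose Gram matrices rotate with $x$. Consider $d$ modes, each having orthonormal vectors $e_i$ and $f_{i,\omega}$, where $i\in\F_s$ and $\omega\in[\Omega]$. For modes $m\ne m'$ and $\omega\in[\Omega]$, choose offsets $v_l\in\F_s$ for $l\ne m$, depending on $(m,m',\omega)$, and set
\begin{equation}\label{eq:Zdef}
\Z_{m,m',\omega}=\sum_{i,u\in\F_s}(f_{i,\omega})_m\otimes(e_{i+v_{m'}})_{m'}\otimes\bigotimes_{l\ne m,m'}(e_{u+v_l})_l .
\end{equation}

\begin{proposition}\label{prop:greedy}
Let $d\ge6$, let $s>d$ be prime, and suppose that $d(d-1)\binom d2\Omega<s^{d-5}$. The offsets can be chosen so that the supports of $\mathcal G=\sum_\lambda g^{[d]}_\lambda$ and of all the $\Z_{m,m',\omega}$ are pairwise at distance at least $3$.
\end{proposition}

\begin{proof}
We choose the offsets one tensor at a time, as in Gilbert's greedy argument \cite{Gil}. Let $C'$ be the support of $\mathcal G$ or of a tensor chosen earlier. Let $C$ be the support of the next tensor $\Z_{m,m',\omega}$, with uniformly random offsets. Both sets have $s^2$ points. Both are invariant under adding the same element of $\F_s$ to all indices, including the index $i$ of $f_{i,\omega}$, and this translation preserves agreements.

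Fix a set $F$ of $d-2$ positions. We bound the probability that the point of $C$ with parameters $(i,u)$ agrees on $F$ with a point $c'\in C'$, for some $(i,u,c')$.

If $m\notin F$, there are $s^3$ triples up to translation, and each agrees on $F$ with probability at most $s^{-(d-2)}$. If $m\in F$, agreement at $m$ determines $i$ from $c'$. At most $s^2$ triples remain up to translation, and each agrees on $F\setminus\{m\}$ with probability at most $s^{-(d-3)}$.

In both cases the total is at most $s^{5-d}$. There are $\binom d2$ sets $F$ and at most $d(d-1)\Omega$ sets $C'$, so some choice of offsets avoids all these events.
\end{proof}

\section{Hot-SVD with a Fixed Tube Mode}\label{sec:fixed}

For comparison, we first recall the third-order result.

\begin{theorem}[\cite{KHAN}]\label{thm:khan}
Let $\A$ be a real third-order tensor, and let $L$ be the transpose of the mode-$3$ factor of its HOSVD. The t-SVD truncated at $\min(r_1,r_2)$ has error at most that of tr-HOSVD with ranks $(r_1,r_2,r_3)$.
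\end{theorem}

The same holds for every unitary $L$, by the Eckart--Young theorem in each slice. At higher orders the situation is the opposite. In this section the last mode is the tube mode, and HOSVD leaves it untruncated, as in \cite[Table 2]{WY}.

\begin{theorem}[Fixed tube mode]\label{thm:fixed}
Let $N\ge3$ and $p\ge2$. Let $\Aho$ denote the output of tr-HOSVD or seq-tr-HOSVD with ranks $(r_1,\dots,r_N,p)$. Let $\widehat\A_L$ denote the output of tr-Hot-SVD or seq-tr-Hot-SVD with transform $L$ and ranks $(r_1,\dots,r_N)$.
\begin{enumerate}
\item[\rm(i)] For all $\A\in\C^{I_1\times\cdots\times I_N\times p}$, all ranks and all unitary $L$,
\[\|\A-\widehat\A_L\|^2\le N\|\A-\Aho\|^2.\]
\item[\rm(ii)] For every $\varepsilon>0$ there are a real tensor $\A$ of order $N+1$ with tubes of length $p$, and ranks, such that $\Aho\ne\A$ and, for every invertible $L\in\C^{p\times p}$,
\[\|\A-\widehat\A_L\|^2\ge(N-\varepsilon)\|\A-\Aho\|^2 .\]
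\end{enumerate}
\end{theorem}

Part (i) is a direct consequence of the bounds in \cite{WY}. We now construct the tensor for (ii).

Fix $\mu$ with $1<\mu<1+1/p$. Take primes $t>\max(N,p)$ and $s\ge p+p^2t+t$. Each of the first $N$ modes is the orthogonal sum
\[S\oplus W\oplus D,\qquad S=\C^s,\quad W=\C^p\otimes\C^t,\quad D=\C^t,\]
and has rank $r=s+pt$. The standard basis of $W$ is $f_w$, with $w=(j,\omega)\in[p]\times[t]$.

Choose elements $a(j)$, $b(w,j')$ and $c(\omega)$ of $\F_s$, all distinct, for $j,j'\in[p]$, $w\in[p]\times[t]$ and $\omega\in[t]$. Let $g$ denote the tensors of Proposition~\ref{prop:lines} built in $S$, and $\tilde g$ those built in $D$ with the prime $t$. Define $\A=\B+\sum_{m=1}^N\Z_m+\Y$ through its slices:
\begin{align*}
\B(x)&=\sqrt{3s}\,\sum_{j=1}^px_j\,g^{[N]}_{a(j)},\qquad\qquad
\Y(x)=\sqrt{\mu t}\,\sum_{j=1}^px_j\,\tilde g^{[N]}_j,\\
\Z_m(x)&=\sum_{w=(j,\omega)}(f_w)_m\otimes\Bigl(\sum_{j'=1}^px_{j'}\,g^{[N]\setminus\{m\}}_{b(w,j')}+x_j\,g^{[N]\setminus\{m\}}_{c(\omega)}\Bigr).
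\end{align*}

\begin{proposition}\label{prop:gram1}
Let $m\in[N]$ and $J\subseteq[N]\setminus\{m\}$. For $l\in J$, let $Q_l$ be a projector with range in $W$. Then, with respect to $S\oplus W\oplus D$,
\begin{equation}\label{eq:gram1}
G_m\bigl(\A(x)\times_{l\in J}(I-Q_l)\bigr)=G_S\ \oplus\ \bigl(\|x\|^2I+xx^H\otimes I_t\bigr)\ \oplus\ \mu\|x\|^2I,
\end{equation}
where $G_S\succeq3\|x\|^2I$.
\end{proposition}

\begin{proof}
The projection changes only the summands $\Z_l(x)$ with $l\in J$, and their mode-$l$ fibers stay in $W$. The summands are pairwise $m$-separated. For $\B(x)$ and $\Z_m(x)$ this is Proposition~\ref{prop:lines}(ii), and for all other pairs it is Proposition~\ref{prop:rules}(ii).

By Proposition~\ref{prop:lines}(i), $\B(x)$ contributes $3\|x\|^2I$ on $S$, and $\Y(x)$ contributes $\mu\|x\|^2I$ on $D$. Orthonormality of the $g$'s gives $G_m(\Z_m(x))=\|x\|^2I+xx^H\otimes I_t$ on $W$. The other summands add positive semidefinite matrices on $S$.
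\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(i) Let $P_m$ be the projectors that define $\Aho$. Apply \eqref{eq:tail} to each slice with $Q_m=P_m$, and sum using \eqref{eq:parseval}. This bounds the squared error by $\sum_{m=1}^N\|\A\times_m(I-P_m)\|^2$. Each term is at most $\|\A-\Aho\|^2$, since $\Aho\times_m(I-P_m)=0$.

(ii) We first run HOSVD. Summing \eqref{eq:gram1} over $x=e_1,\dots,e_p$, with $J=\emptyset$, shows that the three blocks of $G_m(\A)$ are at least $3pI$, equal to $(p+1)I$, and equal to $\mu pI$. Since $\mu p<p+1$, the leading projector is $\Pi_{S\oplus W}$. It removes $\Y$ and nothing else. In the sequential algorithm, the later Gram matrices are the same except that the $D$-block is zero. In both cases
\[\|\A-\Aho\|^2=\|\Y\|^2=\mu pt .\]

Now let $x\ne0$. The smallest eigenvalue in \eqref{eq:gram1} is $\|x\|^2$. Its eigenspace is $x^\perp\otimes\C^t\subseteq W$, of dimension $(p-1)t\ge t$. Hence every leading projector of rank $r$ has the form $I-Q$, where $Q$ has rank $t$ and range in $W$. By induction over the processed modes, this covers the sequential algorithm as well.

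Let $x^1,\dots,x^p$ be the rows of $L$, and let $\mathcal E=\A-\widehat\A_L$. We have shown that
\[\mathcal E(x^k)=\sum_{m=1}^N\Z_m(x^k)\times_mQ_{m,k}\]
for projectors $Q_{m,k}$ of rank $t$ on $W$.

Let $E_m((j,w),(j',w'))$ be the coefficient of $(f_w)_m\otimes g^{[N]\setminus\{m\}}_{b(w',j')}$ in $\mathcal E(e_j)$. These tensors are orthonormal as $m,w,w',j'$ vary, so $\|\mathcal E\|^2\ge\sum_m\|E_m\|^2$. The corresponding coefficient in $\mathcal E(x^k)$ is $L_{kj'}Q_{m,k}(w,w')$. Since $\mathcal E(e_j)=\sum_k(L^{-1})_{jk}\mathcal E(x^k)$, we obtain
\[E_m=(L^{-1}\otimes I)\,\diag(Q_{m,1},\dots,Q_{m,p})\,(L\otimes I).\]
Thus $E_m$ has the eigenvalue $1$ with multiplicity $pt$, and Schur's inequality gives $\|E_m\|^2\ge pt$. Therefore
\[\|\A-\widehat\A_L\|^2\ge Npt=\frac N\mu\,\|\A-\Aho\|^2 .\]
It remains to take $\mu$ close to $1$.
\end{proof}

\begin{remark}
The idea of a decoy $\Y$ that displaces a different part of the tensor in each mode is due to Fahrbach and Ghadiri \cite{FG}. The new ingredient is the term $xx^H\otimes I_t$. It lifts all of $W$ above the decoy on average, but leaves a large subspace below the decoy in each slice. Some interaction between the original slices is necessary. If the $\A(e_j)$ were pairwise $m$-separated for all $m$, every Fourier slice would have the Gram matrices of $\A$, and tr-Hot-SVD could use the projectors of tr-HOSVD.
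\end{remark}

\begin{remark}
Proposition~\ref{prop:gram1} also applies with $J=[N]\setminus\{m\}$. So the lower bound survives any number of sweeps of higher-order orthogonal iteration \cite{DDV2} applied to the slices, starting from either Hot-SVD output.
\end{remark}

\section{Hot-SVD with the Best Tube Mode}\label{sec:free}

We now fix ranks $(r_1,\dots,r_d)$ for all modes. The output of tr-HOSVD or seq-tr-HOSVD with these ranks is again $\Aho$. Hot-SVD may choose its tube mode $n$, which it leaves untruncated, and it uses the ranks $r_m$ for $m\ne n$. Its output is $\widehat\A_{n,L}$.

\begin{theorem}[Error bound for the best tube mode]\label{thm:upper}
Let $\A\in\C^{I_1\times\cdots\times I_d}$. For each $m$, let $U_m$ be unitary, and let $P_m$ project onto the span of its first $r_m$ columns. There is a mode $n$ such that, with $L=U_n^H$, both tr-Hot-SVD and seq-tr-Hot-SVD satisfy
\[\|\A-\widehat\A_{n,L}\|^2\le\gamma_d\,\|\A-\A\times_1P_1\cdots\times_dP_d\|^2 .\]
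In particular, the factor $\gamma_d$ can be achieved against $\Aho$, and also against the best approximation of multilinear rank at most $(r_1,\dots,r_d)$.
\end{theorem}

\begin{proof}
For $T\subseteq[d]$ put
\[w_T=\|\A\times_{m\in T}(I-P_m)\times_{m\notin T}P_m\|^2 .\]
Then $\|\A-\A\times_1P_1\cdots\times_dP_d\|^2=\sum_{T\ne\emptyset}w_T$.

Fix $n$ and take $L=U_n^H$. Apply \eqref{eq:tail} with $Q_m=P_m$ to the first $r_n$ slices. Their squared errors sum to at most
\[\sum_{m\ne n}\|\A\times_nP_n\times_m(I-P_m)\|^2=\sum_{T\not\ni n}|T|\,w_T .\]
Each remaining slice is replaced by an orthogonal projection of itself, so its error is at most its norm. Hence
\begin{equation}\label{eq:bn}
\|\A-\widehat\A_{n,L}\|^2\le b_n:=\sum_{T\not\ni n}|T|\,w_T+\sum_{T\ni n}w_T .
\end{equation}
A set $T$ of size $k$ receives the total weight $k(d-k)+k$ in $b_1+\cdots+b_d$. By \eqref{eq:gamma}, the smallest $b_n$ is at most $\gamma_d\sum_{T\ne\emptyset}w_T$.
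\end{proof}

The choice $L=U_n^H$ is that of \cite{KHAN}, and the gain comes from averaging over $n$. The proof discards all slices beyond the first $r_n$, so the bound might appear wasteful. For $d\ge6$ it is not.

\begin{theorem}[Lower bound for the best tube mode]\label{thm:lower}
Let $d\ge6$ and $\varepsilon>0$. In each of the following cases there are a real tensor $\A$ of order $d$ and a rank $r=r_1=\cdots=r_d$ such that $\Aho\ne\A$ and the inequality holds for every tube mode $n$ and every unitary $L$.
\begin{enumerate}
\item[\rm(A)] For tr-Hot-SVD, $\ \|\A-\widehat\A_{n,L}\|^2\ge(\gamma_d-\varepsilon)\|\A-\Aho\|^2$.
\item[\rm(B)] For seq-tr-Hot-SVD, $\ \|\A-\widehat\A_{n,L}\|^2\ge(\gamma_d-1/d-\varepsilon)\|\A-\Aho\|^2$.
\end{enumerate}
\end{theorem}

The two cases share one construction, which we give before the proof.

\medskip\noindent\textbf{Parameters.}
Put $k=\lfloor d/2\rfloor+1$ and $h=d-k$. Then $k\ge4$, $h\ge2$, and $k$ attains the maximum in \eqref{eq:gamma}. Let $\Theta$ be the set of triples $\theta=(T,a,b)$, where $T\subseteq[d]$ has size $k$ and $a,b$ are distinct elements of $T$. Write $\tau=|\Theta|$.

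Fix $\mu\in(d-2,d-1)$ and an integer $\nu\ge2$. For a large prime $s$, put
\[q=s^{h-1},\qquad\Omega=2\nu\tau s^{h-2},\qquad r=s+s\Omega=s+2\nu\tau q .\]
Since $h-2\le d-6$, Proposition~\ref{prop:greedy} applies once $s$ is large enough.

Mode $m$ is the orthogonal sum of $S=\operatorname{span}\{e_i\}$, $W=\operatorname{span}\{f_{i,\omega}\}$, and one further block $D_{\theta,m}$ for each $\theta=(T,a,b)$ with $m\in T$. Note that $r=\dim S+\dim W$.

\medskip\noindent\textbf{The tensor.}
With the offsets of Proposition~\ref{prop:greedy}, let
\[\A=\B+\sum_m\Z_m+\Y,\qquad\B=\sqrt{ds}\,\mathcal G,\qquad\Z_m=\sum_{m'\ne m}\sum_\omega\Z_{m,m',\omega},\qquad\Y=\sum_\theta\Y_\theta .\]
Here $\Y_\theta=\sqrt{\mu qs}\;\Phi_\theta\otimes\Psi_\theta$ is a product of two factors of norm one, scaled. The first factor occupies mode $a$ and the modes outside $T$:
\[\Phi_\theta=s^{-h/2}\sum_{y\in\F_s^{[d]\setminus T}}(\phi_y)_a\otimes\bigotimes_{l\notin T}(e_{y_l})_l .\]
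The second occupies the modes in $T\setminus\{a\}$:
\begin{align*}
\text{case (A):}\quad\Psi_\theta&=q^{-(k-2)/2}\sum_{z\in[q]^{T\setminus\{a,b\}}}(\psi_z)_b\otimes\bigotimes_{c\in T\setminus\{a,b\}}(\psi_{z_c})_c,\\
\text{case (B):}\quad\Psi_\theta&=q^{-1/2}\sum_{z\in[q]}\ \bigotimes_{c\in T\setminus\{a\}}(\psi_z)_c .
\end{align*}
In each mode $m\in T$, the vectors $\phi$ or $\psi$ that occur form the standard basis of $D_{\theta,m}$. So $\dim D_{\theta,a}=s^h=qs$. In case (A), $\dim D_{\theta,b}=q^{k-2}\ge qs$. All other blocks $D_{\theta,m}$ have dimension $q$.

No other summand meets the $k\ge4$ blocks $D_{\theta,m}$ of $\Y_\theta$. The supports of $\B$, of the $\Z_{m,m',\omega}$ and of the $\Y_\theta$ are therefore pairwise at distance at least $3$. By Proposition~\ref{prop:rules}, their Gram matrices add, both for $\A$ and for each slice. In particular, all these Gram matrices are block diagonal.

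\begin{proposition}\label{prop:hosvd}
$\Aho=\A-\Y$, and $\|\A-\Aho\|^2=\tau\mu qs$.
\end{proposition}

\begin{proof}
In $G_m(\A)$, the tensor $\B$ contributes $dsI$ on $S$. Each $\Z_{m,m',\omega}$ contributes $sI$ on $\operatorname{span}_i\{f_{i,\omega}\}$, so the $W$-block is $(d-1)sI$. The $D_{\theta,m}$-block is $(\mu qs/\dim D_{\theta,m})I\preceq\mu sI$. Since $\mu<d-1$, the leading projector is $\Pi_{S\oplus W}$.

A product with this projector annihilates some of the $\Y_\theta$ and leaves all other summands unchanged. The same comparison thus applies at each sequential step. After all modes are processed, exactly $\Y$ has been removed.
\end{proof}

From now on fix a tube mode $n$. For a vector $x$ in that mode, put $\alpha=\alpha(x)=\|\Pi_Sx\|^2$. Call a block $D_{\theta,m}$ \emph{active} if $n\notin T$ and, in case (A), also $m\ne b$. Let $k'=k-1$ in case (A) and $k'=k$ in case (B). Each $\theta$ with $n\notin T$ has $k'$ active blocks.

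\begin{proposition}\label{prop:gram2}
Let $m\ne n$.
\begin{enumerate}
\item[\rm(i)] $G_m(\B(x))=d\alpha\,\Pi_S$.
\item[\rm(ii)] $G_m(\Z_m(x))=(d-2)\alpha\,\Pi_W+H$, where $H\succeq0$ has rank at most $\Omega$.
\item[\rm(iii)] If $\alpha>0$ and $D_{\theta,m}$ is active, then $G_m(\Y_\theta(x))$ is $\mu\alpha$ times a projector of rank $q$.
\item[\rm(iv)] If $n\in T\setminus\{a\}$, then $G_a(\Y_\theta(x))$ is scalar on $D_{\theta,a}$. In case (A), if $n\notin T\setminus\{a\}$, then $G_b(\Y_\theta(x))$ is scalar on $D_{\theta,b}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is Proposition~\ref{prop:lines}(iii).

(ii) Suppose $m'\ne n$. By \eqref{eq:Zdef}, $\Z_{m,m',\omega}(x)$ is the product of $\sum_i(f_{i,\omega})_m\otimes(e_{i+v_{m'}})_{m'}$ with a tensor of squared norm $\alpha$. It contributes $\alpha I$ on $\operatorname{span}_i\{f_{i,\omega}\}$. There are $d-2$ such modes $m'$. For $m'=n$, each $\omega$ contributes a matrix of rank at most one.

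(iii) Here $n\notin T$, so the contraction acts on $\Phi_\theta$. The $q$ vectors $\sum_{y_n}x_{y_n}\phi_y$, one for each value of the other coordinates of $y$, are orthogonal and have squared norm $\alpha$. So $G_a(\Phi_\theta(x))$ is $\alpha/(qs)$ times a projector of rank $q$, which settles $m=a$. It also gives $\|\Phi_\theta(x)\|^2=\alpha/s$. In every other active block $G_m(\Psi_\theta)=I/q$, and the claim follows.

(iv) In the first situation the contraction does not touch $\Phi_\theta$, and $G_a(\Phi_\theta)$ is scalar. In the second it does not touch $\Psi_\theta$, and $G_b(\Psi_\theta)$ is scalar.
\end{proof}

Let $K_m$ be the sum of the ranges of the projectors in (iii). It consists of eigenvectors of $G_m(\A(x))$ with eigenvalue $\mu\alpha$. A fraction $h/d$ of the triples have $n\notin T$, so
\begin{equation}\label{eq:dimK}
\sum_{m\ne n}\dim K_m=k'q\,\tau h/d .
\end{equation}
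Call $x$ \emph{regular} if $\alpha>0$ and $\|\Y(x)\|^2\le\nu\tau q\,\mu\alpha$.

\begin{proposition}\label{prop:kept}
Let $x$ be regular. Let $P_m$, $m\ne n$, be the projectors chosen for $\A(x)$ by tr-HOSVD in case (A), or by seq-tr-HOSVD in case (B). Then the range of each $P_m$ contains $S\oplus K_m$.
\end{proposition}

\begin{proof}
Let $G=G_m(\A(x))$, and count its eigenvalues that are at least $\mu\alpha$. There are at most $s$ in $S$. There are at most $\Omega$ in $W$, by Proposition~\ref{prop:gram2}(ii) and $\mu>d-2$. There are at most $\nu\tau q$ in the other blocks, whose total trace is at most $\|\Y(x)\|^2$. Since $\nu\tau q\le(s-1)\Omega$, the count is at most $r$. Hence
\begin{equation}\label{eq:count}
\lambda_{r+1}(G)<\mu\alpha .
\end{equation}
The eigenvalues of $G$ on $S$ are at least $d\alpha>\mu\alpha$, and those on $K_m$ equal $\mu\alpha$. This proves case (A).

In case (B), suppose the claim holds for the set $J$ of modes processed before $m$. Let $\X=\A(x)\times_{l\in J}P_l$ and $G'=G_m(\X)$. Proposition~\ref{prop:rules}(iv) gives $G'\preceq G$, so \eqref{eq:count} holds for $G'$. It suffices to show that $K_m$ and $S$ are invariant under $G'$, with eigenvalues at least $\mu\alpha$.

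The earlier projectors fix $\B(x)$, every $\Z_l(x)$ with $l\notin J$, and every $\Y_\theta(x)$ with $n\notin T$. So the mode-$m$ fibers of $\A(x)-\X$ lie in $S\oplus D'$, where $D'$ is the sum of the blocks $D_{\theta,m}$ with $n\in T$. By Proposition~\ref{prop:rules}(iv), $G'v=Gv$ for all $v\perp S\oplus D'$. This handles $K_m$. It also shows that $S$ is invariant provided the $(S,D')$ block of $G'$ vanishes.

To see that it does, count for each summand how many of the modes other than $m,n$ lie in $S^\perp$. The projectors $P_l$ preserve both $S$ and $S^\perp$, so they do not change this number. It is $k-2$ for the summands whose mode-$m$ fibers lie in $D'$. It is $0$, $1$, $k-1$ or $k$ for those whose mode-$m$ fibers lie in $S$. As $k\ge4$, the two groups are $m$-separated by Proposition~\ref{prop:rules}(ii).

Finally, the part of $\X$ with all modes in $S$ is $\B(x)+\Z_n(x)$. Its Gram matrix is at least $d\alpha\Pi_S$, and hence so is the $S$-block of $G'$.
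\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L$ be unitary, let $x$ be one of its rows, and put $\mathcal E=\A(x)-\widehat\A_{n,L}(x)$. We bound the components of $\mathcal E$ in the following subspaces:
\begin{itemize}
\item $\mathbb V_m$ for $m\ne n$, with mode $m$ in $S^\perp$ and all other modes in $S$;
\item $\mathbb V_\theta$ for $\theta\in\Theta$, with each mode $m\in T\setminus\{n\}$ in $D_{\theta,m}$ and all other modes in $S$.
\end{itemize}
They are mutually orthogonal, because $|T\setminus\{n\}|\ge3$. The components of $\A(x)$ in them are $\Z_m(x)$ and $\Y_\theta(x)$.

\emph{The subspaces $\mathbb V_m$.} Suppose $x$ is regular. By Proposition~\ref{prop:kept}, every $P_l$ fixes $S$ and preserves $S^\perp$. So the component of $\mathcal E$ in $\mathbb V_m$ is $\Z_m(x)\times_m(I-P_m)$. The same proposition gives
\[\tr(P_m\Pi_W)\le r-s-\dim K_m=\dim W-\dim K_m .\]
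Using Proposition~\ref{prop:gram2}(ii), we get
\begin{equation}\label{eq:Zloss}
\|\Z_m(x)\times_m(I-P_m)\|^2\ge(d-2)\alpha\,\tr\bigl((I-P_m)\Pi_W\bigr)\ge(d-2)\alpha\dim K_m .
\end{equation}

The values $\alpha(x)$ sum to $s$ over all rows of $L$. A row that is not regular has $\alpha(x)\le\|\Y(x)\|^2/(\nu\tau q\mu)$. By \eqref{eq:parseval}, such rows contribute at most $s/\nu$ to the sum. Now sum \eqref{eq:Zloss} over $m$ and over the regular rows, and use \eqref{eq:dimK} and Proposition~\ref{prop:hosvd}. The result is at least
\begin{equation}\label{eq:Ztotal}
\frac{d-2}{\mu}\Bigl(1-\frac1\nu\Bigr)\frac{k'h}{d}\,\|\A-\Aho\|^2 .
\end{equation}

\emph{The subspaces $\mathbb V_\theta$.} Let $x$ be any row. The projection onto $\mathbb V_\theta$ acts mode by mode. So all unfoldings of the component of $\widehat\A_{n,L}(x)$ in $\mathbb V_\theta$ have rank at most $r$.

Suppose $\theta$ is covered by Proposition~\ref{prop:gram2}(iv). Then some Gram matrix of $\Y_\theta(x)$ is scalar on a block of dimension at least $qs$, and zero elsewhere. By the Eckart--Young theorem, the component of $\mathcal E$ in $\mathbb V_\theta$ has squared norm at least $(1-r/(qs))\|\Y_\theta(x)\|^2$.

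The fraction of triples covered is $\rho=1$ in case (A) and $\rho=(k-1)/d$ in case (B). Also $r/(qs)\le(2\nu\tau+1)/s$. Summing over these triples and over all rows gives at least
\begin{equation}\label{eq:Ytotal}
\Bigl(1-\frac{2\nu\tau+1}{s}\Bigr)\rho\,\|\A-\Aho\|^2 .
\end{equation}

By \eqref{eq:parseval}, $\|\A-\widehat\A_{n,L}\|^2$ is at least the sum of \eqref{eq:Ztotal} and \eqref{eq:Ytotal}. Take $\mu$ close to $d-2$, then $\nu$ large, and then $s$ large. The resulting factor is arbitrarily close to $k'h/d+\rho$, independently of $n$ and $L$. Since $\gamma_d=k(h+1)/d$, this number is
\[\frac{(k-1)h+d}{d}=\gamma_d\quad\text{in case (A)},\qquad\frac{kh+k-1}{d}=\gamma_d-\frac1d\quad\text{in case (B)}.\qedhere\]
\end{proof}

\begin{remark}
The best approximation of multilinear rank at most $(r,\dots,r)$ has error at most $\|\A-\Aho\|$. So for $d\ge6$, Theorems~\ref{thm:upper} and~\ref{thm:lower} also give the exact quasi-optimality constant of tr-Hot-SVD against that approximation, under the best tube mode and unitary transform. It is $\sqrt{\gamma_d}$.
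\end{remark}

\begin{remark}
For unitary $L$, the lower bounds in Theorems~\ref{thm:fixed} and~\ref{thm:lower} hold on a neighborhood of the constructed tensor, with $2\varepsilon$ in place of $\varepsilon$. Otherwise there would be a sequence of violating tensors converging to $\A$. Along a subsequence, the tube mode and the processing orders are constant, and the transforms and projectors converge. A limit of leading projectors is leading, so we would obtain runs on $\A$ that violate the theorem.
\end{remark}

\section{Computational Complexity}\label{sec:cost}

Let $U_m$ be the full factors of the HOSVD and $\mathcal S$ its full core. Then $w_T$ is the sum of $|\mathcal S(i_1,\dots,i_d)|^2$ over the indices with $\{m:i_m>r_m\}=T$. All the numbers $b_n$ in \eqref{eq:bn} can therefore be found in one pass over $\mathcal S$, using $O(dI_1\cdots I_d)$ flops. If no $I_m$ exceeds the product of the other dimensions, the HOSVD itself takes $O((I_1+\cdots+I_d)I_1\cdots I_d)$ flops. Choosing the mode and the transform thus costs no more, in order of magnitude, than one HOSVD.

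The bound \eqref{eq:bn} remains valid if the slices beyond the first $r_n$ are set to zero, as in the projected products of \cite{KN}. The core then has size $r_1\times\cdots\times r_d$, the same as for HOSVD.

\section{Examples}\label{sec:ex}

The values in this section are computed from the formulas above.

We first consider the color video format of \cite[Table 2]{WY}, in which $N=3$ and $p=3$. In Section~\ref{sec:fixed} we may take $t=5$, $s=53$ and $\mu=1.01$. The tensor has size $73\times73\times73\times3$, and $r=68$. Table~\ref{tab:spectrum} lists the eigenvalues in each of the first three modes.

HOSVD discards $D$ and has squared error $15.15$. Both tubal algorithms discard five directions of $W$ in every mode of every slice. Their squared error is at least $45$ for the Fourier transform, the cosine transform, and any invertible transform learned from the data. The ratio of errors exceeds $1.72$, while $\sqrt3\approx1.732$.

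\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\toprule
 & $S$ & $W$ & $D$\\
\midrule
$G_m(\A)/3$ & $\ge3$ (53) & $4/3$ (15) & $1.01$ (5)\\
$G_m(\A(x))$, $\|x\|=1$ & $\ge3$ (53) & $2$ (5), $1$ (10) & $1.01$ (5)\\
\bottomrule
\end{tabular}
\caption{Eigenvalues in the example, with their numbers in parentheses.}\label{tab:spectrum}
\end{table}

Table~\ref{tab:const} collects the worst-case ratios of squared errors against HOSVD under the best unitary transform. The tensors of Theorem~\ref{thm:lower} are very large, and we have not tried to reduce their size.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
\toprule
order $d$ & fixed mode, both algorithms & best mode, tr-Hot-SVD & best mode, seq-tr-Hot-SVD\\
\midrule
4 & $3$ & $\le3/2$ & $\le3/2$\\
5 & $4$ & $\le9/5$ & $\le9/5$\\
6 & $5$ & $2$ & $[11/6,\ 2]$\\
7 & $6$ & $16/7$ & $[15/7,\ 16/7]$\\
8 & $7$ & $5/2$ & $[19/8,\ 5/2]$\\
10 & $9$ & $3$ & $[29/10,\ 3]$\\
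\bottomrule
\end{tabular}
\caption{Worst-case squared error ratios from Theorems~\ref{thm:fixed}, \ref{thm:upper} and~\ref{thm:lower}.}\label{tab:const}
\end{table}

\section{Conclusions}\label{sec:con}

We studied how much accuracy the truncations of Hot-SVD can lose against those of HOSVD. With a fixed tube mode of length at least two and $N\ge3$, the ratio of errors can approach $\sqrt N$ under every invertible transform. Choosing the tube mode together with a unitary transform reduces the worst case to at most $\sqrt{\gamma_d}$, and this is exact for tr-Hot-SVD when $d\ge6$. These are worst-case statements, and they do not contradict the experiments in \cite{WY}.

Three questions about a free tube mode remain open: the exact constants for $d=4,5$, the gap of $1/d$ for seq-tr-Hot-SVD, and the effect of non-unitary transforms.

\begin{thebibliography}{99}

\bibitem{DDV} L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21:1253--1278, 2000.

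\bibitem{DDV2} L. De Lathauwer, B. De Moor, and J. Vandewalle. On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.}, 21:1324--1342, 2000.

\bibitem{FG} M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

\bibitem{Gil} E. N. Gilbert. A comparison of signalling alphabets. \emph{Bell System Tech. J.}, 31:504--522, 1952.

\bibitem{GZ} D. Goyeneche and K. \.Zyczkowski. Genuinely multipartite entangled states and orthogonal arrays. \emph{Phys. Rev. A}, 90:022316, 2014.

\bibitem{HK} P. Hoyos and J. Kileel. Singular value decompositions over $*$-algebras with applications to tensor decompositions. arXiv:2610.40450, 2026.

\bibitem{KN} K. Keegan and E. Newman. Projected tensor-tensor products for efficient computation of optimal multiway data representations. arXiv:2409.19402, 2024.

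\bibitem{KKA} E. Kernfeld, M. Kilmer, and S. Aeron. Tensor-tensor products with invertible linear transforms. \emph{Linear Algebra Appl.}, 485:545--570, 2015.

\bibitem{KHAN} M. Kilmer, L. Horesh, H. Avron, and E. Newman. Tensor-tensor products for optimal representation and compression. arXiv:2001.00046, 2020.

\bibitem{KM} M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.}, 435:641--658, 2011.

\bibitem{KB} T. G. Kolda and B. W. Bader. Tensor decompositions and applications. \emph{SIAM Rev.}, 51:455--500, 2009.

\bibitem{Mor} U. Mor. Sufficient and necessary conditions for Eckart--Young-like result for tubal tensors. arXiv:2512.24405.

\bibitem{NK} E. Newman and K. Keegan. Optimal matrix-mimetic tensor algebras via variable projection. arXiv:2406.06942, 2024.

\bibitem{VVM} N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen. A new truncation strategy for the higher-order singular value decomposition. \emph{SIAM J. Sci. Comput.}, 34:A1027--A1052, 2012.

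\bibitem{WY} Y. Wang and Y. Yang. Hot-SVD: Higher-order t-singular value decomposition for tensors based on tensor-tensor product. arXiv:2204.10229, 2022.

\end{thebibliography}

\end{document}
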